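# On the Number of Quantization Levels Needed for Approximate Diagnosability of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time nonlinear systems with $n$ states and $m$ unknown inputs, $n\ge 2m$, observed through a memoryless sensor, that is, a fixed function of the state with finitely many values. We ask how many values are needed for one sensor to make every set of faulty states diagnosable with accuracy $\rho$ and delay $\Delta$, faults at the initial time included. For systems that are Lipschitz, Lipschitz invertible and exponentially incrementally stable on a compact invariant set, we prove that $O(\rho^{-r})$ values suffice, where
$$r=2m+\frac{n-2m}{\Delta+1},$$
and that no smaller exponent holds for the whole class. With a logarithmic delay, the worst-case cost is $2m\log_2(1/\rho)+O(1)$ bits per sample. The leading term does not depend on $n$, and is twice what suffices for a sensor with memory. The upper bound comes from colouring a symbolic model, and the lower bound from a system whose transitions are random at every scale.

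**Keywords:** approximate diagnosability, nonlinear systems, memoryless quantizers, data rates, symbolic models.

## I. Introduction

A fault can be detected only if the sensors carry enough information about it. Diagnosability makes this requirement precise. It was introduced for discrete-event systems in [2]. De Santis, Pola and Di Benedetto [1] adapted it to nonlinear systems with unknown inputs and quantized outputs, by tolerating alarms within a distance $\rho$ of the faulty states. Later work treats metric systems [3] and verification by barrier certificates [4]. In all these papers the sensor is given. In [1] it quantizes some state coordinates uniformly, and nonlinear output maps are left for future work.

Within control theory, the information needed for state estimation is the subject of data-rate theorems, see [5] and, for unknown inputs, [6]. These allow the encoder to have memory, which a quantizer does not have. Reconstruction from a fixed quantizer is studied in [7], [8] for linear systems with finitely many input values.

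The closest results concern colourings of graphs. Jungers and Blondel [9] show that it is NP-hard to find the least number of vertex colours that lets a walker locate itself, and [10] gives bounds for lattices. The trajectory codes of Ostrovsky, Rabani and Schulman [11] distinguish walks with a common initial vertex, using labels that depend on time. Identifying walks of one step is the harmonious colouring problem [12]. The use of the local lemma on pairs of paths, with random graphs as extremal examples, appears in [13]. These results do not determine the answer for a continuous system, whose transition graph is constrained by the Lipschitz property at every scale.

In this paper we determine how accuracy and delay trade against the number of levels of the best memoryless sensor. The sensor sees the whole state and must serve all sets of faulty states, including those that meet the initial set. For $n\ge2m$, and under the Lipschitz, invertibility and stability assumptions of Section III, we show that:

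- $O(\rho^{-r})$ levels suffice, with $r=2m+(n-2m)/(\Delta+1)$;
- for each $\Delta$, this exponent is the best possible over the class;
- one analytic system needs $\Omega(\rho^{-2m})$ levels whatever the delay.

For comparison, a uniform grid uses on the order of $\rho^{-n}$ levels. If the input set is finite, a bounded number of levels gives any accuracy with delay $O(\log(1/\rho))$. For a fixed delay and a $C^1$ system, stability can be replaced by a rank condition on short periodic trajectories.

Two features have classical counterparts. A factor two between rates occurs in zero-error coding with side information [14], [15]. Periodic orbits are an obstruction in Krieger's embedding theorem [16], where the code may read a block of states.

Section II collects notation and probabilistic tools. Section III states the problem. Section IV develops the two bounds and proves the main result. Section V concludes.

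## II. Notation and preliminary definitions

We write $\mathbb N$ for the nonnegative integers, $[i;j]$ for $[i,j]\cap\mathbb Z$, and $\|\cdot\|$ for the infinity norm. The set $\mathcal B_\rho(\mathcal F)$ is the union of the closed balls of radius $\rho$ centred in $\mathcal F$. For a word $x$, the symbols $x_{\le i}$ and $x_{<i}$ denote its prefixes of lengths $i$ and $i-1$. A walk of length $\ell$ in a directed graph is a sequence $x_0\to\dots\to x_\ell$, and it is closed if $x_0=x_\ell$. Colourings are arbitrary maps into a finite set.

We use three standard results, see [17] and [18].

**Local lemma.** Let finitely many events $A$ each depend on some members of a family of independent variables, and let $z_A\in[0,1)$. Suppose that $\Pr(A)\le z_A\prod_B(1-z_B)$ for each $A$, where $B$ ranges over the other events sharing a variable with $A$. Then with positive probability no event occurs.

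**Chernoff bound.** Let $0<\delta\le1$. The average of $N$ independent variables with values in $[0,B]$ and means at most $\mu$ exceeds $(1+\delta)\mu$ with probability at most $\exp(-\delta^2N\mu/(3B))$.

**Talagrand's inequality.** Let $\mathcal A,\mathcal A'$ be events in a finite product probability space. Suppose that for each point of $\mathcal A$ there are nonnegative weights on the coordinates, with squares summing to at most $1$, such that every point of $\mathcal A'$ differs from it on coordinates of total weight at least $\tau$. Then $\Pr(\mathcal A)\Pr(\mathcal A')\le e^{-\tau^2/4}$.

## III. Nonlinear systems and memoryless sensors

We consider
$$\Sigma:\quad x(t+1)=f(x(t),u(t)),\qquad x(0)\in\mathcal X_0\subset\mathbb R^n,\quad u(t)\in U\subset\mathbb R^m,\quad t\in\mathbb N .$$
The initial state and the input are unknown. The state reached from $x$ after $t$ steps of an input sequence $u$ is $\varphi_t(x,u)$.

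**Assumption 1.** The set $U$ is compact. There are a compact set $X\supseteq\mathcal X_0$ with $f(X\times U)\subseteq X$ and a constant $\gamma$ such that, for $x,x'\in X$ and $u,u'\in U$,
$$\|f(x,u)-f(x',u')\|\le\gamma(\|x-x'\|+\|u-u'\|),\qquad \|x-x'\|\le\gamma\|f(x,u)-f(x',u)\|.$$

Both inequalities hold when $\Sigma$ is obtained by sampling a Lipschitz differential equation whose input is constant between samples.

**Assumption 2.** There are $\kappa\ge1$ and $\lambda\in(0,1)$ such that $\|\varphi_t(x,u)-\varphi_t(x',u)\|\le\kappa\lambda^t\|x-x'\|$ for all $x,x'\in X$, all input sequences $u$ and all $t$.

A *sensor with $K$ levels* is any map $q:X\to[1;K]$. Its output is $y(t)=q(x(t))$.

**Definition 1.** A sensor makes $\Sigma$ *$(\rho,\mathcal F)$-diagnosable with delay $\Delta$* if there is a map $\mathcal D$ from finite output words to $\{0,1\}$ such that, along every trajectory:

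- if $t$ is the first time with $x(t)\in\mathcal F$, then $\mathcal D(y(0)\dots y(t+\Delta))=1$;
- if $t'$ is the first time with $\mathcal D(y(0)\dots y(t'))=1$, then $x(t)\in\mathcal B_\rho(\mathcal F)$ for some $t\in[\max\{t'-\Delta,0\};t']$.

**Remark 1.** This is the notion of [1], with a general sensor and without the restriction $\mathcal F\cap\mathcal X_0=\varnothing$. Thus faults and alarms at time $0$ are allowed. Only part ii) of Theorem 1 relies on this change.

For a single set $\mathcal F$, its indicator function is a perfect sensor. The design problem arises when the sensor is built before the faults are specified.

**Definition 2.** A sensor is *$(\rho,\Delta)$-universal* if it makes $\Sigma$ $(\rho,\mathcal F)$-diagnosable with delay $\Delta$ for every $\mathcal F\subseteq\mathbb R^n$. The least number of levels of such a sensor is $K_\Sigma(\rho,\Delta)$.

**Lemma 1.** *If two trajectories $x,x'$ have the same outputs on $[0;t_0+\Delta]$ under a $(\rho,\Delta)$-universal sensor, then $\|x'(t)-x(t_0)\|\le\rho$ for some $t\le t_0+\Delta$.*

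*Proof.* The diagnoser for $\mathcal F=\{x(t_0)\}$ raises an alarm along $x$ by time $t_0+\Delta$. It therefore does so along $x'$, and the second condition of Definition 1 applies. ∎

## IV. Counting quantization levels

Subsection A constructs sensors. Subsection B constructs transition relations on words that no small colouring can resolve. Subsection C realizes them by Lipschitz maps. Subsection D contains the main result. Throughout, $L=\Delta+1$.

### A. Symbolic models and their colourings

Given $\eta\in(0,1]$, let $X_\eta\subseteq X$ and $U_\eta\subseteq U$ be maximal sets whose points are more than $\eta$ apart. Then $|X_\eta|=O(\eta^{-n})$ and $|U_\eta|=O(\eta^{-m})$. For $x\in X$, choose $[x]\in X_\eta$ within $\eta$ of $x$.

The *symbolic model* $S_\eta$ is the directed graph on $X_\eta$ in which
$$\xi\to\xi'\iff\|\xi'-f(\xi,v)\|\le(2\gamma+1)\eta\ \text{ for some }v\in U_\eta .\tag{1}$$
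Under Assumption 1, every trajectory gives a walk $[x(0)]\to[x(1)]\to\cdots$.

**Proposition 1.** *Under Assumptions 1 and 2 there is $C$, independent of $\eta$, such that with $d=C|U_\eta|$ all in-degrees and out-degrees of $S_\eta$ are at most $d$, and $S_\eta$ has at most $d^\ell$ closed walks of each length $\ell\ge1$. The degree bound needs only Assumption 1.*

*Proof.* A ball of radius $O(\eta)$ contains $O(1)$ points of $X_\eta$. For fixed $v$, the successors of a vertex lie in such a ball. So do its predecessors, by the second inequality of Assumption 1. This bounds the degrees.

Fix a word in $U_\eta^\ell$ and two closed walks that satisfy (1) with this word. Extend the word and the walks periodically. Summing the effects of the one-step errors, each walk stays within $\kappa(2\gamma+1)\eta/(1-\lambda)$ of the solution of $\Sigma$ that starts at its initial vertex. The two solutions converge to each other. By periodicity, the two initial vertices are $O(\eta)$ apart. Hence each input word allows $O(1)$ initial vertices and $O(1)$ choices at each step. ∎

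**Proposition 2.** *Let a directed graph have $N$ vertices, in-degrees and out-degrees at most $d$, where $d\ge1$, and at most $d^\ell$ closed walks of each length $\ell\in[1;2\Delta]$. For every integer*
$$K\ge100\max\{d^2,(Nd^{2\Delta})^{1/L}\}$$
*the vertices can be coloured with $K$ colours so that distinct walks of length $\Delta$ have distinct colour sequences.*

*Proof.* Colour the vertices independently and uniformly. Walks may revisit vertices, so their colour coincidences need not be independent. We use the bound on closed walks to handle this.

Call two walks $x,x'$ of the same length *separated* if $x_t\ne x'_t$ for all $t$. Associate with them the multigraph with edges $e_t=\{x_t,x'_t\}$. A separated pair of length $\ell\le\Delta$ is *critical* if $e_0,\dots,e_\ell$ contain a cycle and no proper subinterval of these edges does. Two parallel edges count as a cycle, and necessarily $\ell\ge1$.

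We claim that there are at most $2\ell^4d^{2\ell}$ critical pairs of length $\ell$. A walk with a repeated vertex is specified by two times, the closed walk between them, and the remaining steps. There are at most $\ell^2d^\ell$ such walks, and so at most $\ell^4d^{2\ell}$ pairs in which both walks repeat a vertex.

Suppose instead that one walk, say $x$, has distinct vertices. Orient $e_t$ from $x_t$ to $x'_t$. All out-degrees are at most one, so the cycle is directed. It contains $e_0$ by minimality. Hence $x'_0=x_i$ and $x_0=x'_j$ for some $i,j\in[1;\ell]$, a condition symmetric in the two walks. The first $i$ steps of $x$ and the first $j$ steps of $x'$ form a closed walk. There are at most $\ell^2d^{2\ell}$ such pairs, which proves the claim.

Consider the following events, each with an *order*.

- (a) Two distinct vertices with a common predecessor or a common successor have the same colour. The order is $1$.
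- (b) A separated pair of length $\Delta$ whose multigraph is a forest has equal colour sequences. The order is $L$.
- (c) A critical pair of length $\ell$ has equal colours at times $0,\dots,\ell-1$. The order is $\ell$.

An event $A$ of order $k$ says that the $k$ edges of a forest are monochromatic. It has probability $K^{-k}$ and involves at most $2k$ vertices. Put $z_A=(4/K)^k$. The sum of $z_A$ over the events involving a given vertex is at most
$$\frac{8d^2}{K}+2LNd^{2\Delta}\Big(\frac4K\Big)^L+\sum_{\ell\ge1}2\ell^4\Big(\frac{4d^2}K\Big)^\ell\le0.08+0.08+0.15<\frac12 .$$
The product in the local lemma is therefore at least $2^{-2k}$, and some colouring avoids all the events.

Take two distinct walks of length $\Delta$ with equal colour sequences. If they are not separated, they split or merge at some step, which gives an event (a). If they are separated, they give an event (b) or contain a critical pair, which gives an event (c). So the colouring admits no such walks. ∎

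### B. Transition relations that no small colouring resolves

Fix $n\ge2m\ge2$, $\Delta\ge1$ and $\varepsilon\in(0,1/2)$. Put
$$r=2m+\frac{n-2m}{L},\qquad\theta=\frac{\varepsilon}{4n},\qquad\Lambda=\frac6\theta,\qquad M=\lceil L/\theta\rceil .$$
Let $R$ be an integer, large in terms of these constants, and put
$$\Omega=(\mathbb Z/R\mathbb Z)^n,\qquad a=R^n,\qquad b=R^m-1,\qquad s=R^{\,n-r+\varepsilon}.$$
Then $1<s<a$. Since $(n-r)L=(n-2m)\Delta$,
$$G:=\min\{b,\ s,\ s^L(b^2/a)^\Delta\}\to\infty\quad\text{as }R\to\infty.\tag{2}$$

Words over $\Omega$ will be addresses of small cubes in the state space. The next definition describes a random pair of points from a random colour class.

**Definition 3.** A *source of depth $j$* is a finitely valued random triple $(S,Z^0,Z^1)$, where $Z^0,Z^1\in\Omega^j$ are conditionally independent given $S$. It is *$\Lambda'$-spread* if, for $p\in\{0,1\}$, $i\le j$ and $x\in\Omega^i$,
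$$\Pr(Z^p_{\le i}=x\mid S)\le\Lambda's^{-i},\qquad\Pr(Z^p_{\le i}=x)\le\Lambda'a^{-i}.\tag{3}$$

We first show that colourings with few colours contain spread sources. The selection of a depth is a form of Pliss's lemma [19].

**Lemma 2.** *Let $R$ be large and $J\ge1$. Let $q_1,\dots,q_M$ colour $\Omega^J$ with at most $R^{(r-2\varepsilon)J}$ colours each. Then there are a word $\zeta$ of length $j<J$, indices $k_0<\dots<k_\Delta$, and $\Lambda$-spread sources $(S_t,Z^0_t,Z^1_t)$ of depth $J-j$ such that, almost surely,*
$$Z^0_t\ne Z^1_t,\qquad q_{k_t}(\zeta Z^0_t)=q_{k_t}(\zeta Z^1_t),\qquad t\in[0;\Delta].$$

*Proof.* Consider one colouring. For $x\in\Omega^J$, let $N_j(x)$ count the words with the same colour and the same first $j$ letters as $x$. Call $j\in[0;J-1]$ *good* for $x$ if $N_i(x)s^i\le N_j(x)s^j$ for all $i\in[j;J]$.

As $j$ decreases, $\max_{i\ge j}\ln(N_is^i)$ increases only at good $j$, and then by at most $\ln(N_j/N_{j+1})$. Since $N_J=1$,
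$$\ln N_0-J\ln s\le\sum_{j\text{ good}}\ln(N_j/N_{j+1}).$$
Take $x$ uniform. The mean of $1/N_0$ is the number of colours used divided by $a^J$. By Jensen's inequality, the left side has mean at least $\varepsilon J\ln R$. Also $\mathbb E[N_j/N_{j+1}]\le a$, and $\ln z\le\ln a+z/a$ for $z>0$. Thus
$$\varepsilon J\ln R\le n\ln R\sum_j\Pr(j\text{ is good})+J .$$
For $\ln R\ge2/\varepsilon$, at least a fraction $2\theta$ of the pairs $(j,x)$ are good.

Call $\zeta\in\Omega^j$ *rich* if $j$ is good for at least a fraction $\theta$ of its extensions to $\Omega^J$. If we choose $j$ and then $\zeta$ uniformly, $\zeta$ is rich with probability at least $\theta$. As $M\theta\ge L$, some $\zeta$ is rich for $L$ of the colourings.

Fix one of these. For a colour $S$, let $N_S$ count the extensions of $\zeta$ with that colour, and let $E_S$ be the set of those for which $j$ is good. Keep the colours with $|E_S|\ge\theta N_S/2>0$. The union $E$ of their sets $E_S$ has at least $\theta a^{J-j}/2$ elements. Goodness gives $N_S\ge s^{J-j}\ge s$, so $|E_S|\ge2$ for large $R$. Split $E_S$ into two parts, each with at least a third of its elements.

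Let $S$ be the colour of a uniform element of $E$. Choose $\zeta Z^0$ and $\zeta Z^1$ independently and uniformly from the two parts of $E_S$. By goodness, at most $s^{-i}N_S$ words of $E_S$ share a prefix of length $j+i$, while each part has at least $\theta N_S/6$ words. This gives the first bound in (3). Each word has probability at most $3/|E|$, which gives the second. ∎

We now define the transitions. Let $I=[0;\Delta]\times\{0,1\}$. A *link* is one of the $2\Delta$ sets $e=\{(t,p),(t+1,p)\}\subseteq I$. Suppose we are given an integer $j_0$ and permutations $\sigma_{e,x,w,v}$ of $\Omega$, indexed by links $e$, letters $v\in[1;b]$, and words $x,w$ of equal length at least $j_0$. For $x,w\in\Omega^j$, write $x\to_ew$ if for each $i\in[j_0+1;j]$
$$w_i=\sigma_{e,x_{<i},w_{<i},v}(x_i)\quad\text{for some }v\in[1;b].\tag{4}$$

Given $L$ sources of the same depth, indexed by $t\in[0;\Delta]$, let $\Phi$ be the product of their laws. An outcome $\omega=(S_t,x^0_t,x^1_t)_{t\in[0;\Delta]}$ is *linked* if $x^p_t\to_ex^p_{t+1}$ for every link $e=\{(t,p),(t+1,p)\}$.

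**Proposition 3.** *For large $R$, the integer $j_0$ and the permutations can be chosen so that any $L$ sources that are $\Lambda$-spread and have the same depth admit a linked outcome of positive probability.*

*Proof.* For $V\subseteq I$, let $\omega_V$ consist of the words $x^p_t$ with $(t,p)\in V$ and the values $S_t$ at the times occurring in $V$. For a measure $\pi$ on outcomes, let $\pi_V$ be the corresponding marginal. Let $T(V)$ be the product over $t$ of $1$, $a$ or $as$, according as $V$ has zero, one or two elements at time $t$. Let $\ell(V)$ count the links contained in $V$, and let $\mathcal V=\{V:\ell(V)\ge1\}$. We first show that
$$T(W)(b/a)^{\ell(W)}\ge aG,\qquad W\in\mathcal V.\tag{5}$$

Call a time *double* if $W$ has two elements there. Let $h$ count the double times, and $h'$ the pairs of consecutive double times. Let $k$ count the pairs of consecutive times joined by a link in $W$. Then $\ell(W)=k+h'$, $k\ge h'$, and at least $k+1$ times occur in $W$. So the left side of (5) is at least
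$$a\,b^{k-h'}s^h(b^2/a)^{h'}.$$
If $h=0$, this is at least $ab$. Otherwise, each maximal run of $i+1$ double times contributes the factor $s^{i+1}(b^2/a)^i$. This factor is monotone in $i\in[0;\Delta]$, so it is at least $G\ge1$. This proves (5).

Put $\Lambda_j=\Lambda(1+1/j)$ and $D_j(V)=(T(V)/(2a))^j$. We choose the permutations one depth at a time so that the following holds.

> $(\mathrm H_j)$ For any $L$ sources of depth $j$ that are $\Lambda_j$-spread, there is a probability measure $\pi$ on linked outcomes with $\pi_V\le D_j(V)\Phi_V$ for all $V\in\mathcal V$.

Taking $V=I$ then proves the proposition. For $j\le j_0$ all outcomes are linked, and $\pi=\Phi$ works because $T(V)\ge a^2\ge2a$.

Let $j>j_0\ge1$, and fix permutations at the smaller depths for which $(\mathrm H_{j-1})$ holds. Choose the permutations that act on the $j$th letter independently and uniformly. Call a measure *feasible* if it is supported on linked outcomes and its marginals are at most $D_j(V)\Phi_V/16$ for all $V\in\mathcal V$. Constants below do not depend on $j$ or $j_0$.

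*Step 1: a fixed tuple of sources.* Fix $L$ sources of depth $j$ that are $\Lambda_{j-1}$-spread. Delete the last letters and apply $(\mathrm H_{j-1})$. Draw an outcome from the resulting measure, and restore the last letters independently, each with its conditional law given $S_t$ and its own prefix. By the conditional independence in Definition 3, the law $\tilde\pi$ so obtained satisfies $\tilde\pi_V\le D_{j-1}(V)\Phi_V$ for $V\in\mathcal V$.

Let $V\in\mathcal V$, $W\supseteq V$, and fix $\omega$. Then
$$\tilde\pi\{\omega':\omega'_V=\omega_V,\ \text{the words of }\omega',\omega\text{ agree on }W\}\le D_{j-1}(W)(2\Lambda)^{2L}\Big(\frac{T(V)}{T(W)}\Big)^j\Phi_V(\omega_V).\tag{6}$$
Indeed, the event depends only on $\omega'_W$. Under $\Phi$, prescribing a first word at a new time costs a factor at most $2\Lambda a^{-j}$. Prescribing a second word at a time $t$ costs at most $2\Lambda s^{-j}$, even given $S_t$ and the first word.

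For a link $e$ at which $\omega$ has the words $x,w$, put
$$\psi_e(\omega)=\frac ab\,\#\{v:\sigma_{e,x_{<j},w_{<j},v}(x_j)=w_j\},\qquad\psi=\prod_e\psi_e .$$
The factors are independent, have mean $1$, and are at most $a$. If $\omega,\omega'$ have the same two words at $e$, then $\mathbb E[\psi_e(\omega)\psi_e(\omega')]\le1+a/b\le2a/b$. Otherwise this mean is $1$ when the prefixes differ, and at most $\frac{b-1}b+\frac a{b(a-1)}\le2$ when they agree. Hence, if $W$ is the set of all indices at which their words agree,
$$\mathbb E[\psi(\omega)\psi(\omega')]\le4^\Delta(a/b)^{\ell(W)}.\tag{7}$$

The random measure $\hat\pi=\psi\tilde\pi$ is supported on linked outcomes and has expected mass $1$. Summing over outcomes of positive probability, define
$$Y_V=\sum_\omega\hat\pi(\omega)\frac{\hat\pi_V(\omega_V)}{D_j(V)\Phi_V(\omega_V)}.$$
By (6), (7) and then (5),
$$\mathbb EY_V\le4^\Delta(2\Lambda)^{2L}\sum_{W\supseteq V}\frac{2a}{T(W)(b/a)^{\ell(W)}}\le\frac{2\cdot4^{\Delta+L}(2\Lambda)^{2L}}G .$$
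By (2), we can fix $R$ so large that $16\sum_{V\in\mathcal V}\mathbb EY_V\le1/2$.

Remove from $\hat\pi$ all outcomes for which $\hat\pi_V(\omega_V)>D_j(V)\Phi_V(\omega_V)/16$ for some $V\in\mathcal V$. The removed mass is at most $16\sum_VY_V$. What remains is feasible, has expected mass at least $1/2$, and always has mass at most $a^{2\Delta}$. So the event $\mathcal A$ that a feasible measure of mass $1/4$ exists has probability at least $a^{-2\Delta}/4$.

*Step 2: concentration.* Let $\mathcal A'$ be the event that no feasible measure has mass $1/8$. Group the new permutations into independent blocks, one for each triple $(e,x_{<j},w_{<j})$. Whether an outcome is linked depends on $2\Delta$ blocks, which we say it *uses*.

At a point of $\mathcal A$, take a feasible measure of mass $1/4$, and weight each block by the mass of the outcomes that use it. The weights sum to $\Delta/2$. Feasibility for $V=e$ bounds each weight by
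$$\tfrac1{16}(a/2)^j(2\Lambda a^{1-j})^2=\tfrac14\Lambda^2a^2(2a)^{-j}.$$
So their squares sum to $O((2a)^{-j})$. After changing blocks of total weight at most $1/8$, the outcomes that use none of them still carry a feasible measure of mass at least $1/8$. Talagrand's inequality gives, for some $c>0$,
$$\Pr(\mathcal A')\le4a^{2\Delta}\exp(-c(2a)^j).\tag{8}$$

*Step 3: all sparse sources.* Put $N'=\lceil j^6(a/s)^j\rceil$ and $N''=\lceil j^6s^j\rceil$. Call a source *sparse* if $S$ is uniform on $[1;N']$ and, given $S$, each $Z^p$ is a uniform entry of a list of $N''$ words. The number of $L$-tuples of sparse sources is at most
$$a^{2LjN'N''}=\exp(O(j^{13}a^j)).$$
If $j_0$ is large, (8) and a union bound give one choice of the new permutations for which every tuple of sparse $\Lambda_{j-1}$-spread sources has a feasible measure of mass $1/8$. Fix this choice.

*Step 4: arbitrary sources.* We use sampling, as in Maurey's empirical method [20]. Given a $\Lambda_j$-spread source, draw $N'$ independent values of $S$. For each value and each $p$, draw $N''$ independent words from the conditional law of $Z^p$. These lists define a random sparse source. If we replace each label in $[1;N']$ by the value of $S$ that it represents, the average law of this source is the original law.

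Note that $\Lambda_{j-1}\ge(1+j^{-2})\Lambda_j$. Fix a prefix of length $i\le j$. By the Chernoff bound, its frequency in a given list exceeds $\Lambda_{j-1}s^{-i}$ with probability at most $e^{-j^2/3}$. For fixed $p$, truncate the $N'$ frequencies at this value. They are independent and have means at most $\Lambda_ja^{-i}$. Their average therefore exceeds $\Lambda_{j-1}a^{-i}$ with probability at most $e^{-j^2/6}$. There are $e^{O(j)}$ conditions in all. So for large $j_0$, independent samples of $L$ sources are all $\Lambda_{j-1}$-spread with probability at least $1/2$.

On this event take the feasible measure of Step 3, and otherwise take the zero measure. Replace labels by the values they represent, and average over the samples. The result is feasible for the original sources and has mass at least $1/16$. Normalizing it proves $(\mathrm H_j)$. ∎

### C. From words to Lipschitz maps

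Let $Q=[1,2]^n$, $P=[0,1]^m$ and $\beta=1/(2R)$. Divide $Q$ into $R^n$ equal cubes and halve each about its centre. This gives disjoint closed cubes of side $\beta$, indexed by $\Omega$. Repeating the construction inside each gives cubes $Q_x$ of side $\beta^j$ and depth $j$, for $x\in\Omega^j$. Define $P_v\subseteq P$ in the same way for words $v$ over $[0;b]$.

A *rule* assigns a permutation $\sigma[x,v]$ of $\Omega$ to each $x\in\Omega^{h-1}$ and $v\in[0;b]^h$, for all $h\ge1$. For words of equal length, we say that $v$ *sends* $x$ to $w$ if $w_h=\sigma[x_{<h},v_{\le h}](x_h)$ for all $h$.

**Lemma 3.** *There is $C_R\ge1$ such that every rule admits a $C_R$-Lipschitz map $H:\mathbb R^n\times P\to\mathbb R^n$ with the following properties:*

- *each $H(\cdot,u)$ is a bijection with a $C_R$-Lipschitz inverse;*
- *$H(z,u)=z$ if $z\notin Q$ or $u\in\partial P$;*
- *if $v$ sends $x$ to $w$ and $u$ is a vertex of $P_v$, then $H(\cdot,u)$ maps the centre of $Q_x$ to the centre of $Q_w$.*

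*Proof.* For each permutation of $\Omega$, fix a smooth isotopy, compactly supported in the interior of $Q$, from the identity to a diffeomorphism that permutes the cubes of depth one accordingly, by translations. One exists because $n\ge2$: shrink the cubes, move them without collisions, and expand them. Fix also smooth functions $\chi_i:P\to[0,1]$, $i\in[0;b]$, with disjoint supports in the interior of $P$ and with $\chi_i=1$ on $P_i$.

Define $F_h(\cdot,u)$ as follows. Suppose that $u$ lies in a cube $P_v$ of depth $h-1$, and that its rescaled position $u'\in P$ lies in the support of $\chi_i$. On each $Q_x$ of depth $h-1$, apply the rescaled isotopy of $\sigma[x,vi]$ at time $\chi_i(u')$. In all other cases use the identity. The map $F_h$ is smooth in $(z,u)$. Let $H_J=F_1\circ\dots\circ F_J$, composed in $z$.

Take $(z,u)\in Q\times P$ off the boundaries of the cubes of depth at most $J$. Let $h\le J$ be the largest integer such that both $z$ and $u$ lie in cubes of depth $h-1$. Near this point the factors deeper than $h$ are the identity. The factor $F_h$ keeps $z$ in its cube of depth $h-1$, and the shallower factors act there as one fixed translation. So $H_J$ has the same derivative as $F_h$.

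In $F_h$ both variables are rescaled by the same factor, and there are finitely many isotopies and cutoffs. Hence the derivative of $H_J$ and the inverse of its $z$-derivative are bounded in terms of $R,n,m$ only. Since $F_h$ moves points by at most $\beta^{h-1}$, the maps $H_J$ and their inverses converge uniformly, and the Lipschitz bounds pass to the limit $H$.

The second property holds for each factor. If $u$ is a vertex of a cube $P_v$ of depth $J$, then $F_h(\cdot,u)$ is the identity for $h>J$. The other factors replace $x_J,\dots,x_1$ in turn by $w_J,\dots,w_1$. This gives the third property. ∎

### D. Main result

**Theorem 1.** *Let $n\ge2m\ge2$ and $r(\Delta)=2m+\dfrac{n-2m}{\Delta+1}$.*

*i) If $\Sigma$ satisfies Assumptions 1 and 2, there is $C$ such that*
$$K_\Sigma(\rho,\Delta)\le C\rho^{-r(\Delta)}\qquad\text{for all }\rho\in(0,1]\text{ and }\Delta\in\mathbb N .$$
*The diagnosers need only the last $\Delta+1$ outputs. In particular, $K_\Sigma(\rho,\Delta)\le2^nC\rho^{-2m}$ when $\Delta\ge\log_2(1/\rho)$.*

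*ii) For every $\Delta\in\mathbb N$ and $\delta>0$ there are $c>0$ and a system satisfying Assumptions 1 and 2, with $\mathcal X_0$ and $U$ cubes, such that*
$$K_\Sigma(\rho,\Delta)\ge c\rho^{-r(\Delta)+\delta}\qquad\text{for all sufficiently small }\rho>0.$$

*iii) There are $c>0$ and a system with analytic $f$, satisfying Assumptions 1 and 2, such that $K_\Sigma(\rho,\Delta)\ge c\rho^{-2m}$ for all $\rho\in(0,1/4]$ and all $\Delta\in\mathbb N$.*

*Consequently, over the systems satisfying Assumptions 1 and 2,*
$$\sup_\Sigma\ \limsup_{\rho\to0}\frac{\log K_\Sigma(\rho,\Delta)}{\log(1/\rho)}=2m+\frac{n-2m}{\Delta+1}.$$

*Proof of i).* Take $\eta=\rho/2$ and colour $S_\eta$ by Propositions 1 and 2. Since $N=O(\rho^{-n})$, $d=O(\rho^{-m})$ and $r(\Delta)=(n+2m\Delta)/L\ge2m$, the number of colours is $O(\rho^{-r(\Delta)})$, uniformly in $\Delta$. Let $q(x)$ be the colour of $[x]$.

At time $t\ge\Delta$, the last $L$ outputs determine $[x(t-\Delta)],\dots,[x(t)]$. Let the diagnoser return $1$ exactly when $t\ge\Delta$ and one of these points lies in $\mathcal B_\eta(\mathcal F)$. A visit to $\mathcal F$ produces an alarm $\Delta$ steps later. An alarm implies a visit to $\mathcal B_{2\eta}(\mathcal F)$ during the window.

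*Proof of ii).* For $\Delta=0$, take $f(x,u)=x/2$ and $\mathcal X_0=X=[-1,1]^n$. By Lemma 1, points more than $\rho$ apart need different levels, so $K_\Sigma\ge c\rho^{-n}$.

Let $\Delta\ge1$. Use Subsection B with $\varepsilon<\min\{\delta/3,1/2\}$, and with $R$ also so large that $R^{r-2\varepsilon}\ge(2R)^{r-3\varepsilon}$. Fix $j_0$ and the permutations of Proposition 3.

For a link $e$ and $\tau\in\Omega^{j_0}$, define a rule as follows. Let $j$ be the number of leading zeros of the input word $v$. The first $j$ letters of the state word are left unchanged. The letter in position $j+i$ is translated by $\tau_i$ if $1\le i\le j_0$. If $i>j_0$, it is permuted by $\sigma_{e,x,w,v_{j+i}}$, where $x$ and $w$ are the words read and written in positions $j+1,\dots,j+i-1$. In this last case the identity is used if $v_{j+i}=0$. The permutation in position $h$ depends only on the earlier state letters and on $v_{\le h}$, so this is a rule. By (4):

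> $(*)$ If $x\to_ew$ and $\zeta$ is any word, then for some $\tau$ an input word sends $\zeta x$ to $\zeta w$ under the rule $(e,\tau)$.

Let $H_{e,\tau}$ be the map given by Lemma 3, and put $\nu=1/(4C_R)$. A *mode* is a tuple $(k,l,e,\tau)$ with $1\le k<l\le M$. Assign disjoint closed cubes in $U=[0,1]^m$ to the finitely many modes. Choose a Lipschitz function $g:U\to[\nu^M,\nu]$ that equals $\nu^{l-k}$ on the cube of the mode $(k,l,e,\tau)$. For $u$ in that cube, with rescaled position $u'\in P$, set
$$f(z,u)=\nu^lH_{e,\tau}(\nu^{-k}z,u').$$
For all other $u$, set $f(z,u)=g(u)z$. The two formulas agree on the boundaries of the cubes.

Each $f(\cdot,u)$ fixes the origin, is a contraction with factor $1/4$, and has an inverse with Lipschitz constant at most $C_R\nu^{-M}$. Thus Assumptions 1 and 2 hold with $\mathcal X_0=X=[-1,1]^n$.

For a word $x$, let $z_k(x)$ be the centre of $\nu^kQ_x\subset X$. By $(*)$ and Lemma 3, if $k<l$ and $x\to_ew$, some input takes $z_k(\zeta x)$ to $z_l(\zeta w)$ in one step.

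Given a small $\rho$, let $J\ge1$ be the largest integer with $\nu^M\beta^J>\rho$. Suppose that a $(\rho,\Delta)$-universal sensor $q$ has at most $R^{(r-2\varepsilon)J}$ levels. Apply Lemma 2 to the colourings $q_k=q\circ z_k$ of $\Omega^J$, and Proposition 3 to the resulting sources. A linked outcome of positive probability gives two trajectories with
$$z^p(t)=z_{k_t}(\zeta x^p_t),\qquad t\in[0;\Delta],\quad p\in\{0,1\},$$
and their outputs agree on $[0;\Delta]$.

Since $x^0_0\ne x^1_0$, their initial states are at least $\nu^M\beta^J$ apart. For $t\in[1;\Delta]$, the points $z^1(t)$ and $z^0(0)$ lie in different cubes among $\nu Q,\dots,\nu^MQ$, and these cubes are at least $\nu^M$ apart. So $\|z^1(t)-z^0(0)\|>\rho$ for all $t\le\Delta$, contradicting Lemma 1. Hence
$$K_\Sigma(\rho,\Delta)>R^{(r-2\varepsilon)J}\ge\beta^{-(r-3\varepsilon)J}\ge c\rho^{-r+\delta}.$$

*Proof of iii).* Identify $\mathbb R^n$ with $\mathbb C^m\times\mathbb R^{n-2m}$, and consider
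$$z_i(t+1)=\tfrac12z_i(t)+e^{\mathrm iu_i(t)}\quad(i\in[1;m]),\qquad w(t+1)=\tfrac12w(t),$$
with $U=[-\pi,\pi]^m$. Let $X$ be given by $w=0$ and $|z_i|\le3$ for all $i$, and let $\mathcal X_0$ be its subset where all $|z_i|\ge1$. Both assumptions hold.

Take two points $z,z'$ of the set $E\subset X$ where all $|z_i|\le1/4$. For each $i$ there is a point at Euclidean distance $1$ from both $z_i$ and $z'_i$. Doubling these points gives a common predecessor of $z$ and $z'$ in $\mathcal X_0$. Likewise, points at distance $1$ from both $z_i/2$ and $z'_i/2$ give a common successor, whose complex coordinates have modulus at least $7/8$. From there, inputs pointing outwards keep all moduli at least $1$.

We obtain two trajectories that pass through $z$ and $z'$ at time $1$. At every other time they coincide and are more than $1/4$ away from $E$. By Lemma 1, a universal sensor has $q(z)\ne q(z')$ whenever $\|z-z'\|>\rho$. The set $E$ contains $c\rho^{-2m}$ points that are this far apart. ∎

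**Remark 2.** A sensor with memory can encode $[x(0)]$ with $\lceil\log_2N\rceil$ bits and each later step of the walk with $\lceil\log_2d\rceil$ bits. Sending these bits through a queue meets the delay $\Delta$ with $\max\{m,n/(\Delta+1)\}\log_2(1/\rho)+O(1)$ bits per sample. For $\Delta+1\ge n/m$, part iii) shows that a memoryless sensor can need twice this leading term.

The upper bound has two further forms, neither of which requires $n\ge2m$.

**Theorem 2.** *Let $\Sigma$ satisfy Assumption 1, and let $\rho\in(0,1]$.*

*i) If Assumption 2 holds and $U$ is finite, then $K_\Sigma(\rho,\Delta)\le C\rho^{-n/(\Delta+1)}$, with $C$ independent of $\rho$ and $\Delta$. Thus $2^nC$ levels suffice for any accuracy when $\Delta\ge\log_2(1/\rho)$.*

*ii) Fix $\Delta$ and suppose that $f$ is $C^1$ on $\mathbb R^n\times\mathbb R^m$. Suppose that for each $\ell\in[1;2\Delta]$ the map $(x,u)\mapsto\varphi_\ell(x,u)-x$ has a surjective derivative at all its zeros in $X\times U^\ell$. Then $K_\Sigma(\rho,\Delta)\le C\rho^{-\max\{2m,r(\Delta)\}}$, with $C$ independent of $\rho$. Assumption 2 is not needed.*

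*Proof.* For i), repeat the proof of Theorem 1 i), noting that now $d=O(1)$.

For ii), only the count of closed walks needs a new argument. The initial vertex $\xi$ and the input word $v$ of a closed walk of length $\ell\le2\Delta$ satisfy $\|\varphi_\ell(\xi,v)-\xi\|=O(\eta)$. Near each zero, the map in the statement is a projection in suitable $C^1$ coordinates. Away from its zeros, its norm is bounded below. By compactness, the pairs $(\xi,v)$ lie in $O(\eta^{-m\ell})$ balls of radius $\eta$. Each ball contains $O(1)$ such pairs, and each pair gives $O(1)$ walks. So Proposition 2 applies with $d=O(\eta^{-m})$, and we conclude as before. ∎

## V. Conclusions

For Lipschitz, Lipschitz invertible and exponentially incrementally stable systems with $n\ge2m$, we determined the worst-case exponent of the number of levels that a memoryless sensor needs to make all faults approximately diagnosable. It equals $n$ at zero delay and decreases to $2m$ as the delay grows.

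The systems that show sharpness for a finite delay are only required to be Lipschitz, and the argument uses faults at the initial time. The exact finite-delay exponent remains open for smooth systems, and for fault sets disjoint from $\mathcal X_0$. The exponent $2m$ for logarithmic delays is sharp under both of these restrictions, by Theorem 1 iii) and its proof. Our sensors come from a probabilistic argument and read the whole state, so explicit constructions and sensors limited to part of the state are also left open.
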